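# How Close Gaussian Policies Bring Soft Actor-Critic to Soft Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft actor-critic (SAC) and soft Q-learning share a limit when the actor can represent every Gibbs policy. With continuous actions, the actor is usually a Gaussian, or a diffusion policy made of $K$ Gaussian steps. We determine the worst-case distance between the two limits for such actors, up to universal constants. Let $\lambda$ be the Lipschitz constant of the optimal soft Q-function in the action, divided by the temperature $\eta$. In units of $\eta/(1-\gamma)$, the distance has order $\lambda^2/K$ for diagonal covariances and $\frac{\lambda^2}{K}\min\{1,\frac{1+\lambda^2}{K}\}$ for full covariances. The upper bounds hold in every dimension, without concavity. The lower bounds hold for every noise schedule, already in dimension $O(1+\lambda^2)$.

## 1 Preliminaries

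Take an MDP with a countable state space, actions $a\in\mathbb R^d$, a transition kernel $p$, a discount $\gamma\in[0,1)$, and a measurable reward with $\sup|r(s,a)|/(1+|a|)<\infty$. The regularizer is $-\mathrm{KL}(\pi\|\bar\pi)$, with prior $\bar\pi=N(0,I_d)$ and temperature $\eta>0$. This includes maximum entropy control on a cube: if each coordinate is squashed by the normal distribution function, the regularizer equals the entropy of the executed action.

Write $F(f)=\log\mathbb E_{\bar\pi}e^{f}$ and $Q_V(s,a)=r(s,a)+\gamma\mathbb E_{s'\sim p}V(s')$. Soft Q-learning (SQL; Haarnoja et al., 2017) seeks the unique bounded solution of
$$V^\star(s)=\eta F\big(Q^\star(s,\cdot)/\eta\big),\qquad Q^\star=Q_{V^\star}.$$
Ma (2023) shows that the policy iteration underlying SAC (Haarnoja et al., 2018) reaches this point when it ranges over all softmax policies. We replace that class by Gaussian ones.

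A *schedule* $\tau$ is a sequence $0=t_0<\dots<t_K=1$. A *Gaussian chain* is a law $P$ of $(X_{t_0},\dots,X_{t_K})$, with $X_0=0$, under which each point is a nondegenerate Gaussian given the earlier points. Its means and covariances are arbitrary measurable functions of the past, and the action is $X_1$. The class **full** contains all such chains, and **diag** contains those with diagonal covariances.

Let $W$ be the law of Brownian motion at the times $\tau$. A chain is charged
$$\mathrm{KL}(P\|W)\ \ge\ \mathrm{KL}(\text{law of }X_1\,\|\,\bar\pi).\tag{1}$$
For $K=1$ the two sides agree, and we have Gaussian SAC. For $K>1$, (1) is the kind of variational bound that diffusion versions of SAC use in place of the intractable entropy (Celik et al., 2025; Sanokowski et al., 2025). Given $X_1=a$, the law $W$ is the usual noising process, with $X_t\sim N(ta,t(1-t)I)$. Choosing $\tau$ therefore means choosing the signal-to-noise ratios.

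Below, $c,C$ are positive universal constants, $\xi$ is standard normal, and $\|\cdot\|$ is the Hilbert–Schmidt norm. We often use the entropy inequality
$$\mathbb E_P\phi\le \mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^{\phi}.\tag{2}$$

## 2 Convergence Analysis

We begin with the loss in a single improvement step, and then carry it through policy iteration.

### 2.1 Optimizing over Gaussian Chains

Fix one of the two classes. For $f$ of linear growth, let $W^f=e^{f(X_1)-F(f)}W$ and
$$F_\tau(f)=\sup_P\big\{\mathbb E_Pf(X_1)-\mathrm{KL}(P\|W)\big\},$$
where $P$ ranges over chains in the class with finite divergence. The loss against LogSumExp is
$$\mathrm{Gap}_\tau(f)=F(f)-F_\tau(f)=\inf_P\mathrm{KL}(P\|W^f).$$
Let $\mathcal R=\mathcal R(K,\lambda)$ denote the rate of the chosen class:
$$\mathcal R_{\rm diag}=\frac{\lambda^2}{K},\qquad \mathcal R_{\rm full}=\frac{\lambda^2}{K}\min\Big\{1,\frac{1+\lambda^2}{K}\Big\}.$$

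**Proposition 1.** *For all $K\ge1$ and $\lambda>0$, there is a $K$-step schedule such that $\mathrm{Gap}_\tau(f)\le C\mathcal R$ for every $d$ and every $\lambda$-Lipschitz $f:\mathbb R^d\to\mathbb R$.*

**Proposition 2.** *For all $K\ge1$ and $\lambda>0$, there is a $\lambda$-Lipschitz $f$ in dimension $d\le2\max\{1,\lambda^2\}$ such that $\mathrm{Gap}_\tau(f)\ge c\mathcal R$ for every $K$-step schedule.*

The proofs are in Appendices A and B.

### 2.2 Soft Policy Iteration

A policy assigns a chain $P_s$ to each state, with $\sup_s\mathrm{KL}(P_s\|W)<\infty$. At iteration $l$, evaluation computes the bounded solution $V^l$ of
$$V(s)=\mathbb E_{P_s}Q_V(s,X_1)-\eta\,\mathrm{KL}(P_s\|W).$$
Improvement then minimizes $\eta\,\mathrm{KL}(P\|W^{Q_{V^l}(s,\cdot)/\eta})$ at each state, to within a tolerance $\epsilon_l\to0$. Let $\tilde V^l$ be the true regularized return of the $l$-th policy, in which the right side of (1) is charged.

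**Lemma 1.** *From any initial policy, $V^l$ converges uniformly to the unique bounded solution $V_\tau$ of $V(s)=\eta F_\tau(Q_V(s,\cdot)/\eta)$. Moreover $V^l\le\tilde V^l\le V^\star$, and*
$$0\le V^\star-V_\tau\le\frac{\eta}{1-\gamma}\sup_s\mathrm{Gap}_\tau\big(Q^\star(s,\cdot)/\eta\big).$$
*At an absorbing state, $V^\star(s)-V_\tau(s)=\frac{\eta}{1-\gamma}\mathrm{Gap}_\tau(r(s,\cdot)/\eta)$.*

Call an MDP *$\lambda$-regular* if every $Q^\star(s,\cdot)$ is $\eta\lambda$-Lipschitz.

**Theorem 3.** *Fix either class, $K\ge1$ and $\lambda>0$.*

*(a) There is a $K$-step schedule such that every $\lambda$-regular MDP, in any dimension, satisfies*
$$\limsup_l\|V^\star-\tilde V^l\|_\infty\le\|V^\star-V_\tau\|_\infty\le\frac{C\eta\,\mathcal R}{1-\gamma}.$$

*(b) For every $\gamma$, there is a $\lambda$-regular MDP with one state and $d\le2\max\{1,\lambda^2\}$ such that every $K$-step schedule has*
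$$V^\star-V_\tau\ge\frac{c\eta\,\mathcal R}{1-\gamma}.$$

*(c) If $\lambda\ge1$ and $\gamma/(1-\gamma)\ge C\max\{1,1/\mathcal R\}$, the policies also lose this much true return. There is a $\lambda$-regular MDP with three states and $d\le2\lambda^2$ such that, for every $K$-step schedule and every initial policy,*
$$\liminf_l\|V^\star-\tilde V^l\|_\infty\ge\frac{c\eta\,\mathcal R}{1-\gamma}.$$

*Proof.* Part (a) follows from Lemma 1 and Proposition 1. For (b), take one absorbing state with reward $\eta f$, where $f$ comes from Proposition 2. For (c), we let the agent choose between this state and a worse one whose optimal policy is Gaussian. SAC ranks the two in the wrong order. Appendix D gives the details. ∎

For $\lambda\ge1$ and small $\epsilon$, the worst-case number of steps needed to come within $\epsilon\eta/(1-\gamma)$ of SQL is thus
$$K\asymp\lambda^2/\epsilon\quad\text{(diag)},\qquad K\asymp\lambda^2/\sqrt\epsilon\quad\text{(full)}.$$
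Full covariances square the error once $K$ exceeds $\lambda^2$. Before that, they gain at most a constant factor.

This barrier comes from dependence between coordinates. For a sum of $d$ univariate 1-Lipschitz functions, Proposition 1 applied coordinatewise gives a gap of $Cd/K^2$, so order $\sqrt d$ steps suffice. A general function with the same Lipschitz constant $\sqrt d$ can need order $d$ steps.

Gaussian mixtures are exponentially less efficient than chains. For $M$ components, $\mathrm{KL}(\sum_i w_iG_i\|\nu)\ge\sum_i w_i\mathrm{KL}(G_i\|\nu)-\log M$. By Proposition 2 with $K=1$, a bounded gap can require $e^{\Omega(\lambda^2)}$ components, even with exact entropy.

Convergence of policy iteration within a class is known for SAC (Haarnoja et al., 2018) and its diffusion version (Celik et al., 2025), and Lemma 1 is the standard argument. Sanokowski et al. (2025) express the slack in bounds like (1) as conditional divergences. Jiao et al. (2026) give dimension-dependent statistical rates for a Föllmer actor, and Vu et al. (2026) study expressivity under a Lipschitz budget on the drift.

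The closest step-count bounds come from diffusion sampling and concern the *forward* divergence. Benton et al. (2024) obtain a first-order rate nearly linear in $d$, and Conforti et al. (2025) obtain one in terms of relative Fisher information. The idea that matching further moments raises the order appears in Reeves and Pfister (2025). SAC is governed by the reverse divergence. To my knowledge, the dimension-free second-order bound, the matching lower bound over all Gaussian chains and schedules, and the resulting law for the limit of SAC are new.

The theorem assumes exact evaluation and unrestricted mean and covariance functions, so it does not address the training of networks. The constants are not optimized, and the upper bounds need not be tight when $d\ll\lambda^2$.

## A Proof of Proposition 1

Throughout, $f$ is $\lambda$-Lipschitz and $\Lambda=1+\lambda^2$.

### A.1 The first-order bound

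Take equal steps $h=1/K$, and define
$$\mathsf S\phi(x)=\log\mathbb Ee^{\phi(x+\sqrt h\xi)},\quad \mathsf E\phi(x)=\mathbb E\phi(x+\sqrt h\xi),\quad \mathsf M\phi(x)=\max_y\Big\{\phi(y)-\frac{|y-x|^2}{2h}\Big\}.$$
These operators are monotone, commute with adding constants, and preserve $\lambda$-Lipschitz functions.

Talagrand's (1996) inequality states that any law $\mu$ has a coupling $(Y,\xi)$ with $\bar\pi$ such that $\mathbb E|Y-\xi|^2\le2\mathrm{KL}(\mu\|\bar\pi)$. Apply it to $\mu\propto e^{\phi(x+\sqrt h\,\cdot)}\bar\pi$. Then
$$\mathsf S\phi(x)=\mathbb E\phi(x+\sqrt hY)-\mathrm{KL}(\mu\|\bar\pi)\le\mathsf E\mathsf M\phi(x).$$
Since $\phi\le\mathsf M\phi\le\phi+\lambda^2h/2$,
$$F(f)=\mathsf S^Kf(0)\le(\mathsf{EM})^Kf(0)\le(\mathsf{ME})^K\mathsf Mf(0)\le(\mathsf{ME})^Kf(0)+\frac{\lambda^2}{2K}.$$
The value $(\mathsf{ME})^Kf(0)$ is achieved by the chain with covariances $hI$ whose means are measurable selections of the maximizers in $\mathsf M$. Hence $\mathrm{Gap}_\tau(f)\le\lambda^2/(2K)$. This settles **diag**, and also **full** when $K<300\Lambda$.

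### A.2 The tilted process

We use Föllmer's process (see Lehec, 2013). Let $v(t,x)=\log\mathbb Ee^{f(x+\sqrt{1-t}\,\xi)}$. This function is $\lambda$-Lipschitz in $x$. For $t<1$ it is smooth and solves $\partial_tv+\frac12\Delta v+\frac12|\nabla v|^2=0$. By Girsanov's theorem, $W^f$ is the law at the times $\tau$ of the Markov process
$$dX_t=u_t\,dt+dB_t,\qquad u_t=\nabla v(t,X_t).$$
Unmarked expectations involving $X$ refer to this process.

Given $X_t=x$, the increment $z=(X_{t+h}-x)/\sqrt h$ has law $\nu\propto e^{g}\bar\pi$. Here $g(z)=v(t+h,x+\sqrt hz)$ is Lipschitz with constant $\varepsilon=\lambda\sqrt h$. Completing the square gives
$$\log\mathbb E_\nu e^{\langle y,z\rangle}=|y|^2/2+v(t,x+\sqrt hy)-v(t,x).\tag{3}$$
So $\nu$ has mean $b=\sqrt h\nabla v(t,x)$, covariance $I+A$ with $A=h\nabla^2v(t,x)$, and third cumulants $h^{3/2}\nabla^3v(t,x)$.

Integration by parts gives $A=\mathrm{Cov}_\nu(\nabla g,z)$. Cauchy–Schwarz on each row yields $\|A\|^2\le\varepsilon^2(1+\|A\|)$, so $\|A\|\le\varepsilon+\varepsilon^2$. Taking $h=1-t$,
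$$\|\nabla^2v(t,x)\|\le\lambda^2+\frac{\lambda}{\sqrt{1-t}}\le\frac{2\Lambda}{\sqrt{1-t}}.\tag{4}$$
Brigati and Pedrotti (2024) prove bounds of this kind in operator norm.

Put $H_t=\nabla^2v(t,X_t)$. Differentiating the equation for $v$ and applying Itô's formula gives the identities familiar from stochastic localization (Eldan, 2013):
$$du_t=H_t\,dB_t,\qquad dH_t=-H_t^2\,dt+\nabla^3v(t,X_t)\,dB_t.\tag{5}$$
By (4) and $|u_t|\le\lambda$, both stochastic integrals are bounded martingales up to any time $T<1$.

Start the process at any point at any time $t'<1$. We claim that
$$\int_{t'}^1\mathbb E\|H_t\|^2dt\le\lambda^2,\qquad\int_{t'}^1(1-t)\,\mathbb E\|\nabla^3v(t,X_t)\|^2dt\le5\Lambda\lambda^2.\tag{6}$$
The first bound is Itô's isometry for $u$. For the second, (5) gives
$$\mathbb E\|\nabla^3v(t,X_t)\|^2=\tfrac{d}{dt}\mathbb E\|H_t\|^2+2\,\mathbb E\operatorname{tr}H_t^3.$$
Multiply by $T-t$ and integrate over $[t',T]$. After integration by parts, the first term contributes at most $\lambda^2$. By (4), $(T-t)|\operatorname{tr}H_t^3|\le2\Lambda\|H_t\|^2$, so the second contributes at most $4\Lambda\lambda^2$. Now let $T\uparrow1$.

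### A.3 The cost of the individual steps

Call $[t,t+h]$ *$\theta$-fine* if $h\le\theta\sqrt{1-t-h}$. On such an interval, we approximate $\nu$ by
$$G=N\big(b,(I-A)^{-1}\big).\tag{7}$$

**Lemma 2.** *Let $\theta\Lambda\le1/100$. Take $\theta$-fine intervals $[t_k,t_k+h_k]$ with disjoint interiors, and let $\delta_k(x)$ be $\mathrm{KL}(G\|\nu)$ for the $k$-th interval and the point $x$. If the process starts anywhere, no later than the first interval, then*
$$\mathbb E\sum_k\delta_k(X_{t_k})\le126\,\theta^2\Lambda\lambda^2.$$

*Proof.* Fix an interval and a point. Then $\varepsilon\le1/10$, and $\|A\|\le1/10$ by (4). Let $w=\log(d\nu/dG)$, so that
$$\nabla w=\nabla g-b-A(z-b),\qquad|\nabla w|\le2\varepsilon+|A(z-b)|.$$
Set $\mathcal I=\mathbb E_\nu|\nabla w|^2$. The last bound gives $\mathcal I\le1$.

*Step 1: $\mathrm{KL}(G\|\nu)\le6\mathcal I$.* Expectations in this step are under $G$, whose covariance, and hence Poincaré constant, is at most 2. Let $\psi=e^{w/2}$ and $\phi=\psi-1$. Then $\mathbb E\psi^2=1$ and $\mathbb E|\nabla\psi|^2=\mathcal I/4$. Consequently
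$$\mathrm{Var}\,\psi\le\mathcal I/2,\qquad\mathbb E\psi\ge1/2,\qquad\mathbb E\phi^2=2(1-\mathbb E\psi)\le\mathcal I.$$

For a standard normal coordinate, integration by parts gives $\mathbb E\xi_i^2\phi^2=\mathbb E\phi^2+2\mathbb E[\xi_i\phi\,\partial_{\xi_i}\phi]$. It follows that $\mathbb E\xi_i^2\phi^2\le2\mathbb E\phi^2+4\mathbb E(\partial_{\xi_i}\phi)^2$. Standardizing $z$ in an eigenbasis of $A$, we obtain
$$\mathbb E\big[|A(z-b)|^2\phi^2\big]\le2\|A\|^2\big(2\mathbb E\phi^2+8\mathbb E|\nabla\phi|^2\big)\le8\|A\|^2\mathcal I.$$
Since $\nabla w=2\nabla\psi-\phi\nabla w$,
$$\mathbb E|\nabla w|^2\le2\mathcal I+2(8\varepsilon^2+16\|A\|^2)\mathcal I\le3\mathcal I.$$
Thus $\mathrm{Var}\,w\le6\mathcal I$. Finally, $\mathrm{KL}(G\|\nu)=-\mathbb Ew$ and $\psi w\ge2(\psi-1)$, so
$$\mathbb E\psi\cdot\mathrm{KL}(G\|\nu)=\mathrm{Cov}(\psi,w)-\mathbb E[\psi w]\le\sqrt3\,\mathcal I+\mathcal I.$$

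*Step 2: bounding $\mathcal I$.* Condition on $X_t=x$. By (5), at the random increment $z$,
$$\frac{\nabla w(z)}{\sqrt h}=\int_t^{t+h}(H_s-H_t)\,dB_s-H_t\int_t^{t+h}(u_s-u_t)\,ds.$$
Let $E_2$ and $E_3$ be the integrals of $\mathbb E\|H_s\|^2$ and $\mathbb E\|\nabla^3v(s,X_s)\|^2$ over the interval. Put $\beta=2\Lambda/\sqrt{1-t-h}$, which bounds $\|H_s\|$ there. Again by (5),
$$\mathbb E\|H_s-H_t\|^2\le2E_3+2h\beta^2E_2,\qquad\mathbb E|u_s-u_t|^2\le E_2.$$
Hence $\mathcal I\le4h^2E_3+6h^3\beta^2E_2$.

Throughout the interval, $h^2\le\theta^2(1-s)$. Also $6h^3\beta^2\le24\theta^3\Lambda^2\le\theta^2\Lambda$. By (6), the expected sum of $\mathcal I$ over all intervals is at most $21\theta^2\Lambda\lambda^2$. Step 1 completes the proof. ∎

### A.4 From steps to chains

Lemma 2 averages over the tilted process, whereas the reverse divergence averages over the Gaussian chain. Exponential moments let us pass between them. The first bound below is the argument of Khas'minskii (1959).

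**Lemma 3.** *Fix a schedule and measurable functions $\delta_k\ge0$, and put $D_k=\sum_{j\ge k}\delta_j(X_{t_j})$. Suppose that $\mathbb E[D_k\mid X_{t_k}=x]\le\rho\le1/4$ for all $k,x$. Then*
$$\log\mathbb Ee^{2D_0}\le4\rho,\qquad-\log\mathbb Ee^{-D_0}\ge\tfrac12\mathbb ED_0.$$

*Proof.* Let $m=\sup_{k,x}\mathbb E[e^{2D_k}\mid X_{t_k}=x]$, which is finite because $\delta_k\le\rho$. Telescoping gives $e^{2D_k}\le1+2\sum_{j\ge k}\delta_j(X_{t_j})e^{2D_j}$. By the Markov property, $m\le1+2\rho m$, which proves the first bound.

Likewise, $\mathbb ED_0^2\le2\mathbb E\sum_k\delta_k(X_{t_k})D_k\le2\rho\,\mathbb ED_0$. The second bound follows from $-\log\mathbb Ee^{-D_0}\ge\mathbb ED_0-\frac12\mathbb ED_0^2$. ∎

Now let $K\ge300\Lambda$ and $t_k=1-(1-k/K)^2$. Every step but the last is $(3/K)$-fine, and on these steps we use (7). The last step has length $K^{-2}$, and there we use a Brownian increment. By Gaussian concentration, it costs
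$$\mathrm{KL}(\bar\pi\|\nu)=F(g)-\mathbb E_{\bar\pi}g\le\lambda^2/(2K^2).$$

Call this chain $P$. By Lemma 2, its step costs satisfy the hypothesis of Lemma 3 with $\rho=1135\Lambda\lambda^2/K^2<1/4$. The chain rule gives $\mathrm{KL}(P\|W^f)=\mathbb E_PD_0$. Applying (2) to $2D_0$,
$$2\,\mathrm{KL}(P\|W^f)\le\mathrm{KL}(P\|W^f)+4\rho.$$
The divergence is finite because $D_0$ is bounded. Therefore $\mathrm{Gap}_\tau(f)\le4\rho\le C\mathcal R_{\rm full}$. ∎

## B Proof of Proposition 2

### B.1 Cumulants that a Gaussian step cannot match

Let $f^{\oplus m}$ be the sum of $m$ copies of $f$ on disjoint blocks of coordinates. Its Lipschitz constant is at most $\sqrt m$ times that of $f$.

**Lemma 4.** *Let $f$ be $\lambda$-Lipschitz, with $v$, $X$ and $\Lambda$ as in Appendix A. For every $K$-step schedule, the class **full** satisfies*
$$\mathrm{Gap}_\tau(f^{\oplus m})\ge\frac{cm}{(K+\Lambda)^2}\inf_{t\in[1/2,3/4]}\mathbb E\sup_{|e|=1}\big(\partial_e^3v(t,X_t)\big)^2.$$
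*If $\lambda\le1$, the class **diag** satisfies*
$$\mathrm{Gap}_\tau(f^{\oplus m})\ge\frac{cm}{K}\inf_{t\in[1/2,3/4]}\mathbb E\big(\partial_1\partial_2v(t,X_t)\big)^2.$$

*Proof. One step.* Suppose $\lambda^2h\le1$. We claim that
$$\mathrm{KL}(G\|\nu)\ge c\,h^3\sup_{|e|=1}(\partial_e^3v(t,x))^2\quad\text{for every Gaussian }G,\tag{8}$$
$$\mathrm{KL}(G\|\nu)\ge c\,h^2(\partial_1\partial_2v(t,x))^2\quad\text{for every diagonal Gaussian }G.\tag{9}$$
By (3), $\mathbb E_\nu e^{\langle e,z\rangle^2/8}\le C$ for unit vectors $e$. The right sides are multiples of squared cumulants of $\nu$, so they are bounded, and we may assume $\mathrm{KL}(G\|\nu)\le1$. Then (2) gives $\mathbb E_G\langle e,z\rangle^2\le C$. As $G$ is Gaussian, its sixth moments in unit directions are bounded too.

Let $q$ be a monomial of degree at most three in $\langle e,z\rangle$, or in $z_1,z_2$. Cauchy–Schwarz gives
$$|\mathbb E_Gq-\mathbb E_\nu q|^2\le2(\mathbb E_Gq^2+\mathbb E_\nu q^2)\int(\sqrt{dG}-\sqrt{d\nu})^2\le C\,\mathrm{KL}(G\|\nu).$$
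The relevant cumulants are polynomials in these bounded moments, and they vanish for $G$. This proves (8) and (9). We take $c\le1$ in both.

*Refining the schedule.* Adding times cannot increase the gap. To see this, fill in any chain with Brownian bridges. This preserves both the action and $\mathrm{KL}(P\|W)$. Given the past, the points within an old step are jointly Gaussian, with independent coordinates in the diagonal case. So the new chain belongs to the same class.

Add all multiples of $1/N$, where $N$ is the least multiple of 8 with $N\ge\max\{8K,200\Lambda\}$. At least $N/8$ of the cells in $[1/2,3/4]$ are not split by the original schedule. These cells are $(2/N)$-fine.

*Summing the steps.* On the unsplit cells just chosen, let $\delta_k$ be the right side of (8) or (9). Elsewhere let $\delta_k=0$. The hypothesis of Lemma 3 holds with $\rho=1/4$. For (8), this follows by taking $G$ as in (7) and using Lemma 2. For (9), bound (4) gives $D_0\le16\Lambda^2/N\le1/4$.

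The transitions of $W^{f^{\oplus m}}$ are products over blocks, and divergence from a product dominates the sum of the marginal divergences. Let $D$ be the sum of $D_0$ over the blocks. For every chain $P$ in the class, the chain rule and (2) give, respectively,
$$\mathrm{KL}(P\|W^{f^{\oplus m}})\ge\mathbb E_PD,\qquad\mathrm{KL}(P\|W^{f^{\oplus m}})\ge-\mathbb E_PD-m\log\mathbb Ee^{-D_0}.$$
Add these and apply Lemma 3. The gap is at least $m\,\mathbb ED_0/4$, which yields both claims. ∎

### B.2 A two-dimensional example

For $\lambda\le1$, take the $\lambda$-Lipschitz function $f(x)=\log(1+\frac\lambda3\sin(x_1+x_2))$. Then
$$v(t,x)=\omega_t(x_1+x_2),\qquad\omega_t(y)=\log\big(1+\tfrac\lambda3e^{t-1}\sin y\big).$$
The oscillation of $\omega_t$ is at least $c\lambda$. By Wirtinger's inequality over one period,
$$\int(\omega_t''')^2\ge\int(\omega_t'')^2\ge\int(\omega_t')^2\ge c\lambda^2.$$
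The density of $X_t$ relative to $N(0,tI)$ is $e^{v(t,\cdot)}\ge2/3$. Both infima in Lemma 4 are therefore at least $c\lambda^2$.

For $\lambda>1$, use $\lfloor\lambda^2\rfloor$ copies of the example with parameter 1. For every $\lambda>0$, we obtain the lower bounds
$$c\lambda^2/K\quad\text{(diag)},\qquad c\lambda^2/K^2\quad\text{(full)}.\tag{10}$$

### B.3 An example built from a code

The remaining factor comes from a mixture of exponentially many Gaussians. Its tilted process selects a component abruptly, and a random signal strength spreads the time of selection so that no schedule can target it. Abrupt decoding is classical for codes, and Ghio et al. (2024) discuss such transitions as computational obstacles to diffusion sampling. Here the transition forces non-Gaussian steps even with unlimited computation.

**Lemma 5.** *There is a universal integer $n_0$ such that, for each $n\ge n_0$, some $\sqrt{2n}$-Lipschitz $f$ on $\mathbb R^{2n}$ satisfies*
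$$\mathbb E\sup_{|e|=1}(\partial_e^3v(t,X_t))^2\ge cn^2\qquad\text{for all }t\in[1/2,3/4].$$

*Proof.* Let $\kappa=10^{-5}$ and $M=\lfloor e^{\kappa n}\rfloor$. By Hoeffding's inequality and a union bound, for large $n$ there are $y_1,\dots,y_M\in\{\pm1\}^n$ with $|\langle y_i,y_j\rangle|\le n/100$ whenever $i\ne j$.

*Step 1: the posterior must pass through intermediate values.* Let $I$ be a uniform index and $Y_s=sy_I+B_s$. The posterior log-odds of the true index are
$$Z_s=\langle y_I,Y_s\rangle-\log\sum_{i\ne I}e^{\langle y_i,Y_s\rangle}.$$
Given $I$, this is an Itô process whose drift and quadratic variation rate are bounded in absolute value by $4n$.

Let $\bar y$ be the average of the other codewords. Jensen's inequality gives
$$Z_s\le2sn+\langle y_I-\bar y,B_s\rangle-\log(M-1).$$
So at $s_0=\kappa/4$, we have $Z_{s_0}\to-\infty$ in probability as $n\to\infty$. On the other hand, subadditivity of the square root gives
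$$\mathbb E[e^{-Z_s/2}\mid I]\le\sum_{i\ne I}e^{-s|y_i-y_I|^2/8}\le Me^{-sn/8}.\tag{11}$$
Hence $Z_{1/2}\to+\infty$ in probability.

Fix a smooth $\chi$ equal to 0 on $(-\infty,-2]$ and to 1 on $[-3/2,\infty)$. Fix a smooth $\omega:\mathbb R\to[0,1]$, supported in $[-3,-1]$ and equal to 1 on $[-2,-3/2]$. Put $q(s)=\mathbb E\omega(Z_s)$. By Itô's formula, $q$ is $Cn$-Lipschitz, and for large $n$,
$$\tfrac12\le\mathbb E\chi(Z_{1/2})-\mathbb E\chi(Z_{s_0})\le Cn\int_{s_0}^{1/2}q(s)\,ds.$$

Define $\sigma_j>0$ by $\sigma_j^2=s_0+(1-s_0)j/n^3$ for $1\le j\le n^3$. For $t\in[1/2,3/4]$, the interval $[ts_0,t]$ contains $[s_0,1/2]$. Comparing a Riemann sum with its integral gives
$$\frac1{n^3}\sum_jq(t\sigma_j^2)\ge\int_{s_0}^{1/2}q(s)\,ds-\frac{C}{n^2}\ge\frac cn.\tag{12}$$

*Step 2: the function.* Let $J$ be uniform on $\{1,\dots,n^3\}$ and independent of $I$. For large $n$ we have $n^3\le M$. Set
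$$U=(\sigma_Jy_I,\ y_J),\qquad f(x)=\log\mathbb Ee^{\langle U,x\rangle-|U|^2/2}.$$
Since $|U|^2\le2n$, the function $f$ is $\sqrt{2n}$-Lipschitz. Here $v(t,x)=\log\mathbb Ee^{\langle U,x\rangle-t|U|^2/2}$, and we may realize $X_t$ as $tU+B_t$. Thus $\partial_e^3v(t,X_t)$ is the third central moment of $\langle U,e\rangle$ given $X_t$.

The second block of $X_t$ almost determines $J$. Let $\alpha$ be the posterior mass of the incorrect values of $J$. Its mean is $1-\mathbb E\sum_j\Pr(J=j\mid X_t)^2$. By Jensen's inequality, this mean can only increase if we discard the first block. The computation in (11) then gives $\mathbb E\alpha\le n^3e^{-n/16}$. In particular, $\Pr(\alpha>1/n)=o(1/n)$.

Given $J=j$, the posterior log-odds of the true $I$ have the law of $Z_{t\sigma_j^2}$. By (12), with probability at least $c/n$, these log-odds lie in $[-3,-1]$ and $\alpha\le1/n$.

*Step 3: the posterior is skewed on this event.* Fix such an outcome, with true indices $I,J$. Let $e=(y_I,0)/\sqrt n$, let $U'$ be a posterior draw, and put $\zeta=\langle U',e\rangle/(\sigma_J\sqrt n)$.

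Conditionally on $U'$ having the correct $J$, we have $\zeta=1$ with some probability $w\in[(1+\exp 3)^{-1},(1+\exp 1)^{-1}]$, and $|\zeta|\le0.01$ otherwise. A Bernoulli variable with this parameter has third central moment $w(1-w)(1-2w)\ge0.04$. The perturbation moves the centered variable by at most $0.02$, so it changes this moment by at most $3(0.02)(0.52)^2<0.017$.

Incorrect values of $J$ change the moment by $O(1/n)$, because $|\zeta|\le s_0^{-1/2}$ always. For large $n$, therefore,
$$\partial_e^3v(t,X_t)\ge0.02\,(s_0n)^{3/2}.$$
This holds on an event of probability at least $c/n$, which proves the lemma. ∎

### B.4 Completing the proof

Bound (10) settles **diag**. Since $\mathcal R_{\rm full}=\lambda^2\min\{K,1+\lambda^2\}/K^2$, it also settles **full** when $\min\{K,\lambda^2/2\}<n_0$.

Otherwise, let $n=\lfloor\min\{K,\lambda^2/2\}\rfloor$, and take $m=\lfloor\lambda^2/(2n)\rfloor\ge1$ copies of the function in Lemma 5. Their sum is $\lambda$-Lipschitz, in dimension $2nm\le\lambda^2$. Since $1+2n\le3K$, Lemma 4 gives, for every schedule,
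$$\mathrm{Gap}_\tau(f^{\oplus m})\ge\frac{cmn^2}{K^2}\ge\frac{c'\lambda^2n}{K^2}\ge c''\mathcal R_{\rm full}.\qquad∎$$

## C Proof of Lemma 1

Let $\mathcal T_\tau V(s)=\eta F_\tau(Q_V(s,\cdot)/\eta)$. Since $\mathbb E_{\bar\pi}f\le F_\tau(f)\le F(f)$, this operator preserves boundedness. It is monotone, and adding a constant to $V$ adds $\gamma$ times that constant to $\mathcal T_\tau V$. So it is a $\gamma$-contraction, and its fixed point satisfies
$$V_\tau\le V^\star,\qquad\|V^\star-V_\tau\|_\infty\le\frac{\|V^\star-\mathcal T_\tau V^\star\|_\infty}{1-\gamma}.$$
This is the stated bound. At an absorbing state, $(1-\gamma)V_\tau(s)=\eta F_\tau(r(s,\cdot)/\eta)$, and similarly for $V^\star$ with $F$.

The iteration is well defined. If $|f(a)|\le R(1+|a|)$, then (2) gives
$$\mathbb E_P|f(X_1)|\le R+\tfrac12\mathrm{KL}(P\|W)+\tfrac12\log\mathbb Ee^{2R|\xi|}.$$
Comparing with the admissible chain $W$ shows that the improved chains have divergences and expected rewards bounded uniformly in $s$.

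Let $\mathcal T^l$ be the evaluation operator of the $l$-th policy. Then $V^l\le V_\tau$, and
$$\mathcal T^{l+1}V^l\ge\mathcal T_\tau V^l-\epsilon_l\ge V^l-\epsilon_l.$$
Iterating $\mathcal T^{l+1}$ gives $V^{l+1}\ge\mathcal T_\tau V^l-\epsilon_l/(1-\gamma)$. Hence
$$\|V_\tau-V^{l+1}\|_\infty\le\gamma\|V_\tau-V^l\|_\infty+\frac{\epsilon_l}{1-\gamma},$$
which proves convergence. Finally, $V^l\le\tilde V^l$ by (1), and $\tilde V^l\le V^\star$ by (2). ∎

## D Proof of Theorem 3(c)

Rescale the rewards so that $\eta=1$. Take $f$ from Proposition 2, and let $g_0=c\mathcal R\le\lambda^2$ be the lower bound on its gap. Set
$$\beta=\max\{1,g_0\}\le\lambda^2,\qquad p_0=\frac{2\beta(1-\gamma)}{\gamma g_0},\qquad\phi(a)=\tfrac12+\mathrm{clip}\big(\lambda a_1/\beta,-\tfrac12,\tfrac12\big).$$
The assumption on $\gamma$ ensures $p_0\le1$. The MDP has three states:

- $s_1$ is absorbing, with reward $f(a)-F(f)$.
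- $s_2$ is absorbing, with reward $-g_0/2$.
- $s_0$ has reward zero. It moves to $s_1$ with probability $p_0\phi(a)$, moves to $s_2$ with probability $p_0(1-\phi(a))$, and otherwise stays.

By Lemma 1,
$$V^\star(s_1)=0,\qquad V_\tau(s_1)\le-\frac{g_0}{1-\gamma},\qquad V^\star(s_2)=V_\tau(s_2)=-\frac{g_0}{2(1-\gamma)}.$$
Up to an additive constant, $Q^\star(s_0,\cdot)=\beta\phi$. So the MDP is $\lambda$-regular.

In contrast, $Q_{V^l}(s_0,\cdot)=-b_l\phi$ up to a constant, where $\lim_l b_l\ge\beta$. The chain $W$ has zero divergence and $\mathbb E_W\phi=1/2$. The improvement step therefore forces the action law $\pi_l$ at $s_0$ to satisfy $\limsup_l\mathbb E_{\pi_l}\phi\le1/2$.

Subtract the Bellman equations for $V^\star$ and $\tilde V^l$ at $s_0$. Drop the nonnegative divergence and the nonnegative losses at $s_1$ and $s_2$. This gives
$$(1-\gamma+\gamma p_0)\,(V^\star-\tilde V^l)(s_0)\ge F(\beta\phi)-\beta/2-o(1).$$
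Since $\lambda\ge\sqrt\beta$, for a scalar standard normal $\xi$,
$$F(\beta\phi)-\beta/2\ge\log\mathbb E\cosh\big(\min\{\sqrt\beta|\xi|,\beta/2\}\big)\ge c\beta.$$
For the last inequality, the logarithm is positive and continuous on $\beta\ge1$. For large $\beta$, restricting to $|\xi|\ge\sqrt\beta/2$ bounds it below by $3\beta/8-O(\log\beta)$.

Finally, $1-\gamma+\gamma p_0\le3\beta(1-\gamma)/g_0$. Therefore
$$\liminf_l\,(V^\star-\tilde V^l)(s_0)\ge\frac{c\,g_0}{3(1-\gamma)}.\qquad∎$$
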